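# A Short Proof of False Discovery Control for Large-Scale Correlation Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Liu (2016) proposed two procedures for testing all entries of the difference of two correlation matrices, one calibrated by the normal distribution and one by the bootstrap. Their main theorem states that both control the false discovery rate and the false discovery proportion asymptotically. It assumes comparable sample sizes, polynomially growing dimension, exponential tails, fourth moments of elliptical form, and correlations that are bounded away from ±1 and mostly weak. This article gives a short proof of that theorem under the same assumptions. No moderate deviation or strong approximation theorem is invoked. The Gaussian approximation comes from a Lindeberg replacement with relative error, and one counting lemma treats both the data and the bootstrap samples. The proof does not need the original restriction on the proportion of false nulls. It also yields the limit of the false discovery rate, under a corrected lower bound on the number of strong signals.

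KEY WORDS: Bootstrap; Correlation; False discovery rate; Lindeberg's method; Multiple testing.

## 1. INTRODUCTION

Comparing the correlation structures of two populations is a basic step in the study of gene coexpression and brain connectivity. With $p$ variables there are about $p^2/2$ hypotheses, and the sample correlations used to test them are dependent and only approximately normal.

The step-up procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) for independent $p$-values, and Benjamini and Yekutieli (2001) extended this to positive regression dependence. It can exceed its level for correlated two-sided Gaussian tests (Dobriban 2026); see Wei (2026) for bounds under arbitrary Gaussian dependence. For approximately normal statistics with few strong correlations, Liu (2013) and Liu and Shao (2014) developed an asymptotic approach. One shows that the number of false rejections is close to its mean in ratio, uniformly over thresholds far into the tail. This approach was used, among others, by Belloni et al. (2018) and Fang, Jiang, and Qiao (2024).

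Let $\boldsymbol X$ and $\boldsymbol Y$ be $p$-dimensional random vectors with correlation matrices $(\rho_{ij1})$ and $(\rho_{ij2})$. We observe independent iid samples of sizes $n_1$ and $n_2$, with $n_1/n_2$ bounded away from zero and infinity, and test
$$H_{0ij}:\rho_{ij1}=\rho_{ij2},\qquad 1\le i<j\le p.$$
Cai and Liu (2016) constructed two procedures for this problem. Their Theorem 1 states that, under the conditions recalled in Section 3, both control the FDR and the false discovery proportion (FDP) asymptotically.

The hard part of the approach just described is to approximate joint tail probabilities with small *relative* error. Liu (2013) used the Gaussian approximation theorem of Zaitsev (1987) and a bivariate tail estimate of Berman (1962). Liu and Shao (2014) used moderate deviation theorems for self-normalized sums.

In this article, we prove the theorem of Cai and Liu without such results. Three observations shorten the argument.

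1. A logistic approximation to an indicator has derivatives bounded by multiples of *the function itself*. Each Lindeberg replacement therefore multiplies its expectation by a factor close to one, and relative error comes directly from Taylor's formula.
2. This argument sees only the support of the sampling distribution and its moments up to order four. The truncated population and the empirical distribution are thus two instances of one setting, and the bootstrap needs no separate theory.
3. Pairs of variables that have a common strongly correlated neighbor are rare and can be removed by a first moment bound. For the rest, the dependence between two statistics is read off from a single formula.

The only external tools are Hoeffding's inequality and elementary facts about the normal distribution.

The article is organized as follows. Section 2 recalls the procedures and Section 3 states the results. Section 4 discusses earlier work and relaxes one condition. Complete proofs are given in the Appendix.

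## 2. FDR CONTROL PROCEDURE

All definitions in this section are from Cai and Liu (2016). Let $n=n_1+n_2$, $\mathcal I=\{(i,j):1\le i<j\le p\}$, and $q=|\mathcal I|$. We write $a=(i,j)$ and $b=(k,l)$ for elements of $\mathcal I$, and $h=1,2$ for the population. Let $\mathcal H_0\subset\mathcal I$ be the set of true nulls, $q_0=|\mathcal H_0|$, and $q_1=q-q_0$.

Denote the sample correlations by $\hat\rho_{ah}$. Put
$$\hat\kappa_1=\frac1{3p}\sum_{i=1}^p\frac{n_1\sum_k(X_{k,i}-\bar X_i)^4}{\{\sum_k(X_{k,i}-\bar X_i)^2\}^2},$$
and define $\hat\kappa_2$ likewise from the second sample. Let
$$\tilde\rho_{ah}=\hat\rho_{ah}I\{|\hat\rho_{ah}|\ge\lambda_{ah}\},\qquad \lambda_{ah}=2(1-\hat\rho_{ah}^2)\sqrt{\hat\kappa_h\log p}\,/n_h .$$
The proof applies equally to any thresholds $\lambda_{ah}\le2\sqrt{\hat\kappa_h\log p/n_h}$. With $\tilde\rho_a^2=\max_h\tilde\rho_{ah}^2$, the test statistic is
$$T_a=\frac{\hat\rho_{a1}-\hat\rho_{a2}}{(1-\tilde\rho_a^2)\sqrt{\hat\kappa_1/n_1+\hat\kappa_2/n_2}}.$$

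For the bootstrap, resample each group with replacement, compute the correlations $\hat\rho^*_{ah}$, and set
$$T_a^*=\frac{\hat\rho^*_{a1}-\hat\rho^*_{a2}-(\hat\rho_{a1}-\hat\rho_{a2})}{\sqrt{\sum_h\hat\kappa_h(1-\hat\rho_{ah}^{*2})^2/n_h}}.$$
An undefined statistic may be given any value. From $N$ independent replications $T^*_{a,1},\dots,T^*_{a,N}$, form
$$G^*_{N,n}(t)=\frac1{Nq}\sum_{m=1}^N\sum_{a\in\mathcal I}I\{|T^*_{a,m}|\ge t\}.$$

Let $G(t)=\mathrm P(|Z|\ge t)$ for $t\in\mathbb R$, where $Z$ is standard normal. Set $t_p=2\sqrt{\log p}$, $b_p=\sqrt{4\log p-2\log\log p}$, and
$$V(t)=\sum_{a\in\mathcal H_0}I\{|T_a|\ge t\},\qquad R(t)=\max\Big\{1,\sum_{a\in\mathcal I}I\{|T_a|\ge t\}\Big\}.$$

*The procedures LCT-N and LCT-B.* Fix $0<\alpha<1$. Take $\hat G=G$ for LCT-N and $\hat G=G^*_{N,n}$ for LCT-B, and let
$$\mathcal T=\{0\le t\le b_p:\ q\hat G(t)\le\alpha R(t)\}.$$
Put $\hat t=\inf\mathcal T$ if $\mathcal T$ is nonempty and $\hat t=t_p$ otherwise. The hypothesis indexed by $a$ is rejected when $|T_a|\ge\hat t$.

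Thus $\mathrm{FDP}=V(\hat t)/R(\hat t)$ and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$. The formula $G(t)\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$ gives
$$qG(b_p)\sim\sqrt{\frac{\log p}{8\pi}}\to\infty,\qquad qG(t_p)\to0. \tag{1}$$

## 3. THEORETICAL PROPERTIES

The statistics are unchanged by coordinatewise shifts and rescalings, so we take all variables to have mean zero and variance one. Write $P_1,P_2$ for the laws of $\boldsymbol X,\boldsymbol Y$, and $P_hf$ for the integral of $f$. Limits are taken as $(n,p)\to\infty$. The conditions are those of Cai and Liu (2016).

**(C1)** There are constants $0<\theta<1$, $\gamma>0$, and $0<\xi<\min\{(1-\theta)/(1+\theta),1/3\}$ such that the following holds for $h=1,2$. First, $|\rho_{ijh}|\le\theta$ for $i\ne j$. Second, for each $i$, at most $s_p=O(p^\xi)$ indices $k$ satisfy $|\rho_{ikh}|\ge k_p:=(\log p)^{-2-\gamma}$.

**(C2)** There are constants $\kappa_h\ge1/3$ such that, for all $i,j,k,l$,
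$$P_h(x_ix_jx_kx_l)=\kappa_h(\rho_{ijh}\rho_{klh}+\rho_{ikh}\rho_{jlh}+\rho_{ilh}\rho_{jkh}).$$

**(C3)** There are constants $\eta,K>0$ such that $P_he^{\eta|x_i|}\le K$ for all $i$ and $h$.

Throughout, $N=N(n,p)\ge1$ is arbitrary, and every statement covers both procedures.

**Proposition 1.** Suppose that $p\le n^r$ for some $r>0$ and that (C1)–(C3) hold. Then $\mathrm P\{V(t_p)>0\}\to0$, and
$$\sup_{0\le t\le b_p}\Big|\frac{V(t)}{qG(t)}-\frac{q_0}q\Big|\to0,\qquad \sup_{0\le t\le b_p}\Big|\frac{\hat G(t)}{G(t)}-1\Big|\to0 \tag{2}$$
in probability.

The main result follows.

**Theorem 1.** Under the conditions of Proposition 1, for every $\varepsilon>0$,
$$\mathrm P(\mathrm{FDP}\le\alpha q_0/q+\varepsilon)\to1\qquad\text{and}\qquad\limsup\,(\mathrm{FDR}-\alpha q_0/q)\le0.$$
In particular, $\mathrm P(\mathrm{FDP}\le\alpha+\varepsilon)\to1$ and $\limsup\mathrm{FDR}\le\alpha$.

The last sentence is Theorem 1 of Cai and Liu (2016), without their additional assumption that $q_1\le cq$ for some $c<1$. The bound is attained when there are enough strong signals.

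**Theorem 2.** Suppose in addition that, for some $\delta_0>0$,
$$\mathrm{Card}\Big\{a\in\mathcal I:\frac{|\rho_{a1}-\rho_{a2}|}{\sqrt{\kappa_1+\kappa_2}}\ge4\sqrt{\frac{n\log p}{n_1n_2}}\Big\}\ge\Big(\frac1{\sqrt{8\pi}\,\alpha}+\delta_0\Big)\sqrt{\log p}. \tag{3}$$
Then $\mathrm{FDP}-\alpha q_0/q\to0$ in probability and $\mathrm{FDR}-\alpha q_0/q\to0$. If also $q_1\le cq$ for some $c<1$, the ratios of FDP and FDR to $\alpha q_0/q$ tend to one, the former in probability.

*Remark 1.* Theorem 2 of Cai and Liu (2016) is printed with $\sqrt{\log\log p}$ as the last factor in (3). With their choice of $b_p$, that is not enough. Take normal populations with $n_1=n_2=p$. Let the second correlation matrix be the identity, and let the first differ from it in $q_1=\lceil\log\log p\rceil$ disjoint pairs with correlation $1/2$. The printed assumptions hold for large $p$. However, $q_1=o(qG(b_p))$, so (2) gives $R(t)\le(1+o_{\mathrm P}(1))\,q\hat G(t)$ uniformly on $[0,b_p]$. Hence, with probability tending to one, $\mathcal T$ is empty and no true null is rejected. So $\mathrm{FDR}\to0$, whereas $\alpha q_0/q\to\alpha$.

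The printed condition does suffice if one takes $b_p^2=4\log p-\log\log p-\log\log\log p$. Then $qG(b_p)\sim\sqrt{\log\log p/(8\pi)}$, and the proofs below are otherwise unchanged. Theorem 1 holds for either choice of $b_p$.

## 4. DISCUSSION

### 4.1 Relations to Earlier Work

The outline of the proof is not new. The reduction to (2), the separation of weakly and strongly correlated statistics, and the second moment bound on a grid of thresholds go back to Liu (2013) and Liu and Shao (2014). The proofs of Cai and Liu (2016) appear in an online supplement that we have not consulted, so our comparison is with the method as presented in those two articles.

What changes is the work needed to carry out this outline. Lemma 2 below replaces the two tail lemmas in Section 6.2 of Liu (2013), together with the results of Zaitsev and Berman on which they rest. It also absorbs the linearization error and the mismatch between empirical and population covariances. This is why Lemma 3 can be applied unchanged to the bootstrap, for any number of replications.

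The replacement method is due to Lindeberg (1922). Eichelsbacher and Löwe (2017) used it with quotients and exponential test functions to obtain moderate deviation principles on the logarithmic scale. Lemma 2 applies the quotient idea to smoothed indicators, which gives tail ratios tending to one. Smoothing of logistic type is familiar in high-dimensional Gaussian approximation; see Chatterjee (2005) and Chernozhukov et al. (2026). Bounding a correlated normal density by a product density of larger variance is also a standard device. General relative approximations over rectangles are obtained by a different method in arXiv:2612.11551. We make no claim of sharp rates, and we do not treat the one-sample or cross-correlation results of Cai and Liu.

### 4.2 Relaxing Condition (C1)

The restriction $\xi<1/3$ can be deleted from (C1), leaving only $\xi<(1-\theta)/(1+\theta)$. In the proof of Lemma 3, call $a$ separated whenever $\max_h|\rho_{ah}|<k_p$. At most $2ps_p=o(q/\log p)$ pairs are then removed. The only step needing a new argument is the bound
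$$|\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}|\le\theta+k_p$$
for distinct separated pairs, where we omit the subscript $h$.

If the pairs share an index, one product contains $\rho_{ij}$ and the other is at most $\theta$ in absolute value. Suppose the four indices are distinct. Unless the two products are nonzero and of the same sign, their sum is at most $\theta^2$ in absolute value. In the remaining case, change the signs of the variables to make all four cross-correlations positive. Their sum is then a covariance between two sums of two variables, so it is at most $2+2k_p$. The bound follows from $xy\le\theta(x+y)/2$ for $x,y\in[0,\theta]$.

## APPENDIX: PROOFS

Set
$$\Delta=(\log n)^9/\sqrt n,\qquad L=n^{1/8},\qquad\delta=n^{-1/9},\qquad\epsilon=n^{-1/10}.$$
A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and $\nu$ denotes any such quantity. We take $n$ and $p$ large. The constants $C$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in the indices, the threshold $t$, and the choices of $Q$, $\mathcal S$, and $S_a$ below.

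The normal hazard rate satisfies $-G'(x)/G(x)\le x+1$ for $x>0$. Indeed, with $\phi$ the normal density, $G(x)-2\phi(x)/(x+1)$ decreases to zero. Integrating gives
$$G(u)\le G(t)\exp\{(t^2-u^2)/2+t-u\},\qquad0\le u\le t. \tag{A.1}$$
Since $p\le n^r$, it follows that, for $0\le t\le t_p$,
$$G(t)\ge p^{-3},\qquad\nu=O(\epsilon G(t)^2),\qquad G(t\pm3\delta)=(1+O(\epsilon))G(t). \tag{A.2}$$

### A.1 Linearization

For two laws on $\mathbb R^p$, let $d(\cdot,\cdot)$ be the largest difference between their integrals of a monomial of degree at most four. Call a pair of laws $Q=(Q_1,Q_2)$ *regular* if each $Q_h$ is supported on the cube $\mathcal K=[-\log^2n,\log^2n]^p$ and $d(Q_h,P_h)\le2\Delta$.

In Sections A.1–A.3, $Q$ is any regular pair. Draw independent iid samples of size $n_h$ from $Q_h$, with empirical laws $\hat Q_h$, and let
$$E=\{d(\hat Q_h,Q_h)\le\Delta\text{ for }h=1,2\}.$$
Write $\rho_a(Q')$ for the correlation of coordinates $i$ and $j$ under a law $Q'$. Define
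$$\psi_{ah}(x)=x_ix_j-\tfrac12\rho_{ah}(x_i^2+x_j^2),\qquad v_a^2=\sum_h\kappa_h(1-\rho_{ah}^2)^2/n_h,$$
$$W_a=\frac{(\hat Q_1-Q_1)\psi_{a1}-(\hat Q_2-Q_2)\psi_{a2}}{v_a},\qquad\tau_{ab}=\sum_h\frac{P_h(\psi_{ah}\psi_{bh})}{n_hv_av_b}.$$
By (C1) and (C3), $v_a\asymp n^{-1/2}$. We have $P_h\psi_{ah}=0$. With $\rho=\rho_{ah}$, (C2) gives
$$P_h\psi_{ah}^2=\kappa_h\{1+2\rho^2-6\rho^2+\rho^2(2+\rho^2)\}=\kappa_h(1-\rho^2)^2,$$
so that $\tau_{aa}=1$.

**Lemma 1.** $\mathrm P(E^c)$ is negligible. On $E$ we have $W_a=O(\sqrt n\Delta)$, $\rho_a(\hat Q_h)=\rho_{ah}+O(\Delta)$, and
$$\rho_a(\hat Q_1)-\rho_a(\hat Q_2)=\rho_a(Q_1)-\rho_a(Q_2)+v_aW_a+O(\Delta^2). \tag{A.3}$$

*Proof.* By Hoeffding (1963), an average of $m$ independent variables in $[-B,B]$ differs from its mean by more than $x$ with probability at most $2\exp\{-mx^2/(2B^2)\}$. Apply this with $B=(\log n)^8$ and $x=\Delta$ to each of the at most $(p+1)^4$ monomials. This proves the first claim. The bound on $W_a$ is immediate.

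The correlation is a smooth function of the integrals of $x_i,x_j,x_i^2,x_j^2,x_ix_j$ near $(0,0,1,1,\rho_{ah})$. Its gradient at that point is $(0,0,-\rho_{ah}/2,-\rho_{ah}/2,1)$. Hence
$$\rho_a(Q')=\rho_{ah}+Q'\psi_{ah}+O(\Delta^2)\qquad\text{whenever }d(Q',P_h)\le3\Delta.$$
Take $Q'=\hat Q_h$ and $Q'=Q_h$ to obtain the remaining claims. ∎

### A.2 Tail Probabilities

Fix $\theta_1\in(\theta,1)$ with $\xi<(1-\theta_1)/(1+\theta_1)$. In the next two lemmas, $\mathcal S\subset\mathcal I$ is nonrandom, and $S_a$, $a\in\mathcal S$, are any random variables such that
$$|S_a-W_a|\le\delta\quad\text{on }E. \tag{A.4}$$

**Lemma 2.** Let $a,b\in\mathcal S$ and $0\le t\le t_p$. Then
$$\mathrm P(|S_a|\ge t)=(1+O(\epsilon))G(t). \tag{A.5}$$
If $|\tau_{ab}|\le s\le\theta_1$, then
$$\mathrm P(|S_a|\ge t,|S_b|\ge t)\le(1+C\epsilon)G(t)^2\exp\Big\{\frac{st^2}{1+s}+Cs(1+t)\Big\}. \tag{A.6}$$

*Proof. Step 1: Smoothing.* For $u\in\mathbb R$, let
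$$f_u(x)=\frac{\cosh Lx}{\cosh Lx+e^{Lu}},\qquad F_u(x,y)=f_u(x)f_u(y).$$
If $|x|\ge u+\delta$, then $1-f_u(x)\le2e^{-L\delta}$. If $|x|<u-\delta$, then $f_u(x)\le e^{-L\delta}$. Since $L\delta=n^{1/72}$,
$$I\{|x|\wedge|y|\ge u+\delta\}-\nu\le F_u(x,y)\le I\{|x|\wedge|y|\ge u-\delta\}+\nu. \tag{A.7}$$

Both the numerator and the denominator of $f_u$ are functions $g$ with $|g^{(m)}|\le L^mg$. By the quotient rule, every partial derivative of $F=F_u$ of order $m\le3$ is bounded in absolute value by $CL^mF$. In particular,
$$e^{-CL|w|}\le F(z+w)/F(z)\le e^{CL|w|},\qquad z,w\in\mathbb R^2.$$
The remainder in the second-order Taylor expansion of $F(z+w)$ about $z$ is therefore at most $CL^3|w|^3e^{CL|w|}F(z)$.

*Step 2: Replacement.* Write $(W_a,W_b)=\sum_{m=1}^nU_m$, with one independent centered summand for each observation. Then $|U_m|\le C(\log n)^4/\sqrt n$. Let $U_m'$ be independent centered normal vectors, independent of the sample, having the covariances that the $U_m$ would have if $Q$ were $(P_1,P_2)$. Their sum $(Z_a,Z_b)$ has standard normal margins and correlation $\tau_{ab}$.

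By regularity, $\mathrm{Cov}(U_m)-\mathrm{Cov}(U_m')=O(\Delta/n)$. Moreover, $L|U_m|=o(1)$ and $\mathrm E|U_m'|^3e^{CL|U_m'|}=O(n^{-3/2})$. Taylor's formula gives, for every $z$,
$$|\mathrm EF(z+U_m)-\mathrm EF(z+U_m')|\le C\Big\{\frac{L^2\Delta}n+\frac{L^3(\log n)^{12}}{n^{3/2}}\Big\}F(z)\le\frac{C\epsilon}nF(z).$$
Also $\mathrm EF(z+U_m')\ge F(z)\,\mathrm Ee^{-CL|U_m'|}\ge F(z)/2$. Hence
$$\mathrm EF(z+U_m)=(1+O(\epsilon/n))\,\mathrm EF(z+U_m')\qquad\text{uniformly in }z.$$
Integrate over $z=\sum_{m'<m}U'_{m'}+\sum_{m'>m}U_{m'}$ and multiply the resulting $n$ ratios. We obtain
$$\mathrm EF_u(W_a,W_b)=(1+O(\epsilon))\,\mathrm EF_u(Z_a,Z_b)\qquad\text{uniformly in }u.$$

Put $\Psi(t)=\mathrm P(|Z_a|\ge t,|Z_b|\ge t)$. Take $u=t\pm2\delta$ and use (A.4), (A.7), and Lemma 1 to get
$$(1-C\epsilon)\Psi(t+3\delta)-\nu\le\mathrm P(|S_a|\ge t,|S_b|\ge t)\le(1+C\epsilon)\Psi(t-3\delta)+\nu. \tag{A.8}$$
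For $b=a$ we have $\Psi=G$, and (A.5) follows from (A.2).

*Step 3: The normal pair.* If $|\tau_{ab}|\le s$, the covariance matrix of $(Z_a,Z_b)$ has eigenvalues at most $1+s$ and determinant at least $1-s^2$. Its density is thus at most $\sqrt{(1+s)/(1-s)}$ times the $N(0,(1+s)I_2)$ density. By (A.1), for $u\ge0$,
$$\Psi(u)\le\sqrt{\frac{1+s}{1-s}}\;G\Big(\frac u{\sqrt{1+s}}\Big)^2\le G(u)^2\exp\Big\{\frac{su^2}{1+s}+Cs(1+u)\Big\}.$$
Use this in (A.8) with $u=\max(t-3\delta,0)$ and apply (A.2). This proves (A.6). ∎

### A.3 Counting Exceedances

**Lemma 3.** Let $H(t)=\{qG(t)\}^{-1}\sum_{a\in\mathcal S}I\{|S_a|\ge t\}$ and $\omega=|\mathcal S|/q$. Then
$$\mathrm E\sup_{0\le t\le b_p}|H(t)-\omega|\to0.$$

*Proof. Step 1: Dependence.* Let $\mathcal N_i=\{k:\max_h|\rho_{ikh}|\ge k_p\}$, so that $i\in\mathcal N_i$ and $|\mathcal N_i|\le2s_p$. Call $a=(i,j)$ *separated* if $\mathcal N_i\cap\mathcal N_j=\emptyset$. A pair that is not separated has both indices in some $\mathcal N_k$, so there are at most $4ps_p^2$ such pairs.

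A separated pair has $|\rho_{ah}|<k_p$, and hence $\psi_{ah}$ differs from $x_ix_j$ by $O(k_p)$ in $L^2(P_h)$. For separated $a\ne b$, (C2) therefore gives
$$\tau_{ab}=\sum_hw_h(\rho_{ikh}\rho_{jlh}+\rho_{ilh}\rho_{jkh})+O(k_p),\qquad w_h=\frac{\kappa_h/n_h}{\kappa_1/n_1+\kappa_2/n_2}.$$
This has two consequences.

- Always $|\tau_{ab}|\le\theta+O(k_p)\le\theta_1$. Indeed, $k$ lies outside $\mathcal N_i$ or outside $\mathcal N_j$, so one product is below $k_p$ in absolute value. The other contains an off-diagonal correlation, because $a\ne b$.
- We have $\tau_{ab}=O(k_p)$ unless $(k,l)$ or $(l,k)$ lies in $\mathcal N_i\times\mathcal N_j$. For a given $a$, this excludes at most $8s_p^2$ pairs $b$.

*Step 2: One threshold.* Write $H=H_1+H_2$ and $\omega=\omega_1+\omega_2$ for the contributions of the separated and the other pairs. Then $\omega_2=O(p^{2\xi-1})$. By (A.5), $\mathrm EH_m(t)=(1+O(\epsilon))\omega_m$ for $m=1,2$.

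Expand $\mathrm EH_1(t)^2$. Use (A.5) on the diagonal, (A.6) with $s=\theta_1$ for the excluded pairs, and (A.6) with $s=Ck_p$ for the rest. Since $t^2\le4\log p$,
$$\mathrm EH_1(t)^2\le\frac C{qG(t)}+\frac{8s_p^2}q\,p^{4\theta_1/(1+\theta_1)+o(1)}+\omega_1^2(1+C\epsilon+Ck_p\log p).$$
The middle term is at most $p^{2\xi-2(1-\theta_1)/(1+\theta_1)+o(1)}$. Like $\epsilon$, it is bounded by a negative power of $p$. Hence
$$\mathrm E\{H_1(t)-\omega_1\}^2\le\frac C{qG(t)}+C(\log p)^{-1-\gamma}. \tag{A.9}$$

*Step 3: All thresholds.* Fix $\beta>1$. Define $b_p=u_0>u_1>\dots>u_M=0$ by $G(u_m)=\min\{1,\beta^mG(b_p)\}$. Then $M=O(\log p)$ and $\sum_m1/G(u_m)=O(1/G(b_p))$, with constants depending on $\beta$. For $D=\max_m|H(u_m)-\omega|$, (A.9) and (1) give
$$\begin{aligned}\mathrm ED&\le\Big[\sum_m\mathrm E\{H_1(u_m)-\omega_1\}^2\Big]^{1/2}+\sum_m\mathrm EH_2(u_m)+\omega_2\\&\le C\Big\{\frac1{qG(b_p)}+(\log p)^{-\gamma}\Big\}^{1/2}+C\omega_2\log p\to0.\end{aligned}$$
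For $u_{m+1}\le t\le u_m$, monotonicity gives $H(u_m)/\beta\le H(t)\le\beta H(u_{m+1})$. Hence $\sup_t|H(t)-\omega|\le\beta D+\beta-1$. Let $(n,p)\to\infty$ and then $\beta\downarrow1$. ∎

### A.4 Proof of Proposition 1

*The data.* By (C3), $P_h(\mathcal K^c)\le pKe^{-\eta\log^2n}$ is negligible. Let $P_h^\circ$ be $P_h$ conditioned on $\mathcal K$. The eighth moments are bounded, so $d(P_h^\circ,P_h)$ is negligible by the Cauchy–Schwarz inequality. Samples from $P_h$ and $P_h^\circ$ can be coupled to agree outside an event of negligible probability. We may therefore suppose that the data are drawn from the regular pair $Q=(P_1^\circ,P_2^\circ)$. The symbols $\rho_{ah}$, $\kappa_h$, and $\mathcal H_0$ continue to refer to $P_h$, and $\rho_a(P_h^\circ)=\rho_{ah}+O(\Delta^2)$.

Let $E_0$ be the event $E$ for the data. On $E_0$, the empirical laws of the data form a regular pair. Each term averaged in $\hat\kappa_h$ is a smooth function of four empirical moments, and $\lambda_{ah}=O(\Delta)$. Thus, on $E_0$,
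$$\hat\kappa_h=\kappa_h+O(\Delta),\qquad\tilde\rho_{ah}=\rho_{ah}+O(\Delta). \tag{A.10}$$
For $a\in\mathcal H_0$, the denominator of $T_a$ is therefore $v_a(1+O(\Delta))$, and Lemma 1 gives
$$T_a=W_a+O(\sqrt n\Delta^2).$$
Since $\sqrt n\Delta^2=o(\delta)$, (A.4) holds with $S_a=T_a$ and $\mathcal S=\mathcal H_0$. Lemma 3 proves the first limit in (2). By (A.5) and (1), $\mathrm P\{V(t_p)>0\}\le2qG(t_p)\to0$.

*The bootstrap.* The second limit in (2) is trivial for LCT-N. For LCT-B, condition on data in $E_0$ and now let $Q$ be their pair of empirical laws. A resample is a sample from this regular pair. On its event $E$, Lemma 1 and (A.10) show that $T_a^*$ has numerator $v_aW_a+O(\Delta^2)$ and denominator $v_a(1+O(\Delta))$, for every $a\in\mathcal I$. So (A.4) holds with $S_a=T_a^*$ and $\mathcal S=\mathcal I$.

The ratio $G^*_{N,n}/G$ is an average of $N$ copies of the corresponding process $H$. By the triangle inequality and Lemma 3, the conditional mean of $\sup_{0\le t\le b_p}|G^*_{N,n}(t)/G(t)-1|$ tends to zero, uniformly in $N$ and in the data in $E_0$. Since $\mathrm P(E_0)\to1$, the proof is complete. ∎

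### A.5 Proof of Theorem 1

Fix $0<\zeta<1$. With probability tending to one, $V(t_p)=0$ and both suprema in (2) are at most $\zeta$. We work on this event.

If $\mathcal T$ is empty, then $\mathrm{FDP}=0$. Otherwise every $t\in\mathcal T$ satisfies $t\ge\hat t$, and so
$$(1-\zeta)qG(t)\le q\hat G(t)\le\alpha R(t)\le\alpha R(\hat t).$$
By continuity of $G$, we get $(1-\zeta)qG(\hat t)\le\alpha R(\hat t)$. Therefore
$$\mathrm{FDP}\le\frac{(q_0/q+\zeta)\,qG(\hat t)}{R(\hat t)}\le\alpha\,\frac{q_0/q+\zeta}{1-\zeta}.$$
As $\zeta$ is arbitrary, the claim on the FDP follows. The claim on the FDR follows because $0\le\mathrm{FDP}\le1$. ∎

### A.6 Proof of Theorem 2

Use the truncated data of Section A.4. By (A.5) with $S_a=W_a$ and by (1), the event $E_0\cap\{\max_{a\in\mathcal I}|W_a|<t_p\}$ has probability tending to one. Put $\bar v^2=(\kappa_1+\kappa_2)n/(n_1n_2)\ge v_a^2$.

Each pair counted in (3) has $|\rho_{a1}-\rho_{a2}|\ge2t_p\bar v$. On the above event, the numerator of its statistic is at least $t_p\bar v-O(\Delta^2)$ in absolute value, by (A.3). Its denominator is at most $\bar v(1+O(\Delta))$, by (A.10). Since $t_p-b_p\ge1/t_p$, it follows that $|T_a|\ge t_p-\delta\ge b_p$. By (1), (2), and (3), $b_p\in\mathcal T$ with probability tending to one.

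Suppose that $b_p\in\mathcal T$ and that the event of Section A.5 occurs. For $0\le t<\hat t$,
$$(1+\zeta)qG(t)\ge q\hat G(t)>\alpha R(t)\ge\alpha R(\hat t).$$
Hence $(1+\zeta)qG(\hat t)\ge\alpha R(\hat t)$. This also holds if $\hat t=0$, because $R\le q$. Therefore $\mathrm{FDP}\ge\alpha(q_0/q-\zeta)/(1+\zeta)$. Together with Theorem 1 and the boundedness of the FDP, this proves the first two limits. The ratio statements follow when $q_0/q\ge1-c$. ∎

## REFERENCES

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C., and Kato, K. (2018), "High-Dimensional Econometrics and Regularized GMM," arXiv:1806.01888.

Benjamini, Y., and Hochberg, Y. (1995), "Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing," *Journal of the Royal Statistical Society*, Series B, 57, 289–300.

Benjamini, Y., and Yekutieli, D. (2001), "The Control of the False Discovery Rate in Multiple Testing Under Dependency," *Annals of Statistics*, 29, 1165–1188.

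Berman, S. M. (1962), "A Law of Large Numbers for the Maximum in a Stationary Gaussian Sequence," *Annals of Mathematical Statistics*, 33, 93–97.

Cai, T. T., and Liu, W. (2016), "Large-Scale Multiple Testing of Correlations," *Journal of the American Statistical Association*, 111, 229–240.

Chatterjee, S. (2005), "A Simple Invariance Theorem," arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026), "Sharp High-Dimensional Gaussian Approximations over Rectangles without Covariance Restrictions," arXiv:2611.21474.

Dobriban, E. (2026), "The Benjamini–Hochberg Procedure Can Fail to Control the FDR for Correlated Two-Sided Gaussian Tests," arXiv:2607.12208.

Eichelsbacher, P., and Löwe, M. (2017), "Lindeberg's Method for Moderate Deviations and Random Summation," arXiv:1705.03837.

Fang, Q., Jiang, Q., and Qiao, X. (2024), "Large-Scale Multiple Testing of Cross-Covariance Functions With Applications to Functional Network Models," arXiv:2407.19399.

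"High-Dimensional Moderate Deviations and Gaussian Bootstrap over Rectangles" (2026), arXiv:2612.11551.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Lindeberg, J. W. (1922), "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Mathematische Zeitschrift*, 15, 211–225.

Liu, W. (2013), "Gaussian Graphical Model Estimation With False Discovery Rate Control," *Annals of Statistics*, 41, 2948–2978.

Liu, W., and Shao, Q.-M. (2014), "Phase Transition and Regularized Bootstrap in Large-Scale $t$-Tests With False Discovery Rate Control," *Annals of Statistics*, 42, 2003–2025.

Wei, Z. (2026), "Uniform FDR Consistency of the Benjamini–Hochberg Procedure Under Gaussian Dependence," arXiv:2611.40273.

Zaitsev, A. Yu. (1987), "On the Gaussian Approximation of Convolutions Under Multidimensional Analogues of S. N. Bernstein's Inequality Conditions," *Probability Theory and Related Fields*, 74, 535–566.
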